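# A Short Proof of the Integer Programming Stopping Rule for Forecast Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bean, Hopp and Duenyas use a mixed integer program to certify forecast horizons in nonhomogeneous Markov decision processes and to bound the loss from a candidate first action. We derive their theorem from one elementary inequality, without constructing a relative value function or assuming a unique optimum. As in their work, states and actions are finite, rewards are bounded, and the discount factor times an ergodic coefficient is less than one. Their salvage set and big-M constant need correction, and we show by example that the theorem fails with either as printed. For the corrected program, the loss bound is attained. The same inequality gives a short proof of their reformulation of the complete Benders master problem.

## 1. Introduction

Planning models with time-varying data often have no natural final period, although only the first decision must be made today. A *forecast horizon* for a decision is a time beyond which the data cannot affect its optimality.

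The role of ergodicity in limiting the influence of distant data was studied by Morton and Wecker (1977), among others. Bès and Lasserre (1986) stop when one first action leads by more than the future could offset. Hopp (1989) stops when one action is optimal throughout a set of salvage vectors. Bean, Hopp and Duenyas (1992), hereafter BHD, test Hopp's condition with a mixed integer program. Their main result (Theorems 2 and 3) is that a nonnegative optimal value certifies a forecast horizon, while a negative one bounds the loss from stopping. Neustroev, de Weerdt and Verzijlbergh (2019) give a rule of this kind for unbounded rewards. Our references to BHD are to the June 1991 technical report, and our account of Hopp's results follows that report.

The proofs in BHD import three facts from Hopp: relative values converge as the horizon grows, their limit lies in the salvage set, and using that limit as a salvage vector solves the infinite horizon problem. They also import the existence of the limiting loss from Hopp, Bean and Smith (1987).

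This paper gives a proof that needs none of these. It rests on the fact that all action values at a given stage lie within a constant $M$ of one another. Applied across states, this places every longer finite horizon problem among those examined by the program. Applied within a state, it shows that the constraints for unselected actions are redundant.

The estimate is the standard one for the ergodic coefficient of Dobrushin (1956). Its consequence that finite horizon values have bounded span is also not new: it underlies Hopp's rule, and BHD invoke it in their Section 5. Our contribution is to show that this estimate, stated for state-action pairs, carries the whole argument.

The process has states $S=\{1,\dots,n\}$, finite nonempty action sets $A_k(i)$, uniformly bounded rewards $r_k(i,a)$ and transition probabilities $p_k^{ij}(a)$ at stages $k=0,1,\dots$. The discount factor is $0<\alpha\le1$. We are given constants $\bar r$ and $a_0\le 1$ such that, for all $k$ and all state-action pairs $(i,a)$, $(j,a')$,

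$$
r_k(i,a)-r_k(j,a')\le\bar r,\qquad \frac12\sum_{s\in S}\bigl|p_k^{is}(a)-p_k^{js}(a')\bigr|\le a_0. \tag{1}
$$

Like BHD, we assume throughout that $\alpha a_0<1$, and we set

$$M=\frac{\bar r}{1-\alpha a_0}.$$

A *continuation* beyond $N$ is any choice of data for the stages $k>N$ that satisfies these assumptions with the same $\bar r$ and $a_0$.

Section 2 contains the complete proof of the main theorem. Section 3 treats the Benders reformulation. Section 4 explains the corrections to the printed program, and Section 5 concludes.

## 2. The IP Stopping Rule

For $x\in\mathbb R^n$, write $\|x\|=\max_i x(i)-\min_i x(i)$ and

$$f_k(i,a;x)=r_k(i,a)+\alpha\sum_{j\in S}p_k^{ij}(a)\,x(j).$$

The problem with horizon $N$ and salvage vector $L$ has values

$$
v_k^N(i,L)=\max_{a\in A_k(i)}f_k\bigl(i,a;v_{k+1}^N(\cdot,L)\bigr),\qquad v_{N+1}^N(\cdot,L)=L. \tag{2}
$$

Fix an initial state $\bar\imath$ and a candidate action $\bar a\in A_0(\bar\imath)$. The loss from starting with $\bar a$ is

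$$\ell_N(L)=v_0^N(\bar\imath,L)-f_0\bigl(\bar\imath,\bar a;v_1^N(\cdot,L)\bigr)\ \ge 0 .$$

It is continuous in $L$, and it does not change when one constant is added to every component of $L$.

Let $\mathbf O$ be the zero vector. We use the infinite horizon criterion of BHD: $\bar a$ is *algorithmically optimal* if $\ell_T(\mathbf O)=0$ for infinitely many horizons $T$. (A diagonal subsequence of optimal strategies starting with $\bar a$ then converges stage by stage.) The *infinite horizon loss* is $\limsup_T\ell_T(\mathbf O)$, which agrees with the limit used by BHD. When $\alpha<1$, finite horizon values converge to discounted values, so this is the usual loss in expected present value.

Our salvage set is the cube $\Lambda=[0,M]^n$. Any $x$ with $\|x\|\le M$ is moved into $\Lambda$ by subtracting its smallest component.

**Lemma 1** *If $\|x\|\le M$, then $f_k(i,a;x)-f_k(j,a';x)\le M$ for all $k$, $(i,a)$ and $(j,a')$. Consequently, $\|v_k^T(\cdot,L)\|\le M$ for all $L\in\Lambda$ and $k\le T+1$.*

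**Proof:** Adding a constant to $x$ does not affect the difference, so assume $x\in\Lambda$. The positive entries of $p_k^{i\cdot}(a)-p_k^{j\cdot}(a')$ sum to at most $a_0$, by (1). The difference is therefore at most

$$\bar r+\alpha a_0M=M.$$

For the second claim, take $a$ and $a'$ to be maximizers in (2) and use backward induction. ∎

The stopping rule solves the following program. Here $(k,i)$ ranges over $(0,\bar\imath)$ and $\{1,\dots,N\}\times S$, and $a$ ranges over $A_k(i)$.

$$
\begin{aligned}
z=\min\quad & f_0(\bar\imath,\bar a;v_1)-v_0(\bar\imath) &&\text{(MIP)}\\
\text{subject to}\quad & 0\le v_k(i)-f_k(i,a;v_{k+1})\le H\bigl(1-y_k(i,a)\bigr)\\
& \sum_a y_k(i,a)=1,\qquad y_0(\bar\imath,\bar a)=0,\qquad y_k(i,a)\in\{0,1\}\\
& v_{N+1}=L\in\Lambda .
\end{aligned}
$$

We set $z=+\infty$ if the program is infeasible.

**Theorem 1 (BHD, Theorems 2 and 3, corrected)** *Let $\alpha a_0<1$, $\Lambda=[0,M]^n$ and $H\ge M$.*

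*(a) If $z\ge0$, no action is better than $\bar a$ for any $L\in\Lambda$. For every continuation, $\bar a$ is optimal for all horizons $T\ge N$ and is algorithmically optimal. Thus $N$ is a forecast horizon.*

*(b) If $z<0$, the first action selected by an optimal solution of (MIP) is better than $\bar a$ at that solution's salvage vector. For every continuation, the loss from $\bar a$ is at most $-z$, for all horizons $T\ge N$ and over the infinite horizon.*

**Proof:** In a feasible solution, $v_k(i)$ is at least the value of every action and equals the value of the selected one. Hence $v$ obeys (2), $y$ selects maximizers, and the objective is $-\ell_N(L)$.

Conversely, suppose $L\in\Lambda$ and $\ell_N(L)>0$. Define $v$ by (2) and let $y$ select maximizers. Then $\bar a$ is not selected at $(0,\bar\imath)$, and Lemma 1 gives $v_k(i)-f_k(i,a;v_{k+1})\le M\le H$ for each unselected action. This solution is therefore feasible. It follows that

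$$\max_{L\in\Lambda}\ell_N(L)=\max\{0,-z\}. \tag{3}$$

This establishes the first assertions of (a) and (b).

Now take any continuation and any $T\ge N$. By (2), stages $0,\dots,N$ of the horizon $T$ problem form the horizon $N$ problem with salvage vector $v_{N+1}^T(\cdot,\mathbf O)$. By Lemma 1, this vector lies in $\Lambda$ after a constant is subtracted. So (3) gives

$$\ell_T(\mathbf O)=\ell_N\bigl(v_{N+1}^T(\cdot,\mathbf O)\bigr)\le\max\{0,-z\}. \tag{4}$$

Since (4) holds for every $T\ge N$, the remaining assertions follow. ∎

BHD call $-z$ the maximum loss, and their proof argues that it is an upper bound. It is in fact attained. The construction below uses the familiar idea that a chance of restarting acts as a discount factor (see Ross (1968) and Alden and Smith (1992)).

**Theorem 2** *Under the hypotheses of Theorem 1, if $z<0$ then some continuation has $\ell_T(\mathbf O)\to-z$. Hence $\bar a$ is algorithmically optimal for every continuation if and only if $z\ge0$.*

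**Proof:** Let $L$ attain the maximum in (3). After stage $N$, let every action in state $i$ pay $(1-\alpha a_0)L(i)$, remain at $i$ with probability $a_0$, and otherwise move to state 1. These data satisfy (1).

Up to an additive constant, one step of (2) now sends $x$ to $(1-\alpha a_0)L+\alpha a_0x$. For $T>N$, therefore, $v_{N+1}^T(\cdot,\mathbf O)$ equals $\bigl(1-(\alpha a_0)^{T-N}\bigr)L$ up to a constant. The equality in (4) and continuity give $\ell_T(\mathbf O)\to\ell_N(L)=-z$. ∎

## 3. The Benders Integer Program

To solve (MIP), BHD replace the Benders master problem by a combinatorial one (Theorem 4 of their Section 4). They rearrange the two types of cut separately and take $H$ sufficiently large. Lemma 1 lets us treat both types together, for any $H\ge M$. Reading a cut from the support of a dual solution is an idea found in BHD, and in general form in Hooker and Ottosson (2003) and Codato and Fischetti (2006).

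Adding a constant to all rewards, we may assume that they are nonnegative, so that $v\ge0$. Write $t=(k,i,a)$, and let $\mathcal Y$ be the set of $y$ satisfying the constraints of (MIP) that involve only $y$. Fixing $y\in\mathcal Y$ leaves a linear program

$$
\min\{dv: Dv\ge b(y),\ v\ge0\},\qquad b(y)=b-H\sum_t(1-y_t)e_t. \tag{LP}
$$

Here $v$ includes $L$, and $e_t$ is the unit vector of the row in which $y_t$ appears. The feasible set is bounded, since $L\in\Lambda$ determines $v$.

Let $u^1,\dots,u^P$ be the extreme points of $U=\{u\ge0:uD\le d\}$, ordered so that $K^p=u^pb$ is nondecreasing. Let $w^1,\dots,w^Q$ be the extreme rays of $W=\{w\ge0:wD\le0\}$ that have $wb>0$. The other rays give cuts satisfied by every $y$. The complete master problem is

$$
\min\{\zeta:\ u^pb(y)\le\zeta\ \text{ for all }p,\quad w^qb(y)\le0\ \text{ for all }q,\quad y\in\mathcal Y\}. \tag{I}
$$

For a multiplier vector $u$, put $Y(u)=\{t:u_t>0\}$. Say that $y$ *activates* $u$ if $y_t=1$ throughout $Y(u)$. In that case $ub(y)=ub$. The reformulation is

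$$
\begin{aligned}
\min\quad&\sum_{p=1}^PK^px_p-Hx_0&&\text{(I2)}\\
\text{subject to}\quad&\sum_{t\in Y(w^q)}y_t\le|Y(w^q)|-1,&&q=1,\dots,Q\\
&\sum_{t\in Y(u^p)}y_t\le|Y(u^p)|-1+\sum_{j\ge p}x_j,&&p=1,\dots,P\\
&\sum_{p=0}^Px_p=1,\qquad x_p\in\{0,1\},\qquad y\in\mathcal Y.
\end{aligned}
$$

**Theorem 3** *Under the hypotheses of Theorem 1, the complete programs (I) and (I2) admit the same vectors $y$. After minimizing over $\zeta$ and $x$, they give each such $y$ the same value. In particular, they have the same optimal value and the same optimal $y$.*

**Proof:** Fix $y\in\mathcal Y$. By Farkas' lemma and linear programming duality, (I) admits $y$ exactly when (LP) is feasible, and then gives it the value of (LP).

Delete from (LP) each row $t$ with $y_t=0$. The remaining rows still force (2), so the deleted rows are redundant by Lemma 1. In the dual, this deletion restricts $U$ and $W$ to the faces on which the deleted multipliers vanish. The extreme points and rays of these faces are exactly those that $y$ activates.

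Apply Farkas' lemma and duality to the smaller program. It is feasible exactly when $y$ activates no $w^q$. In that case $y$ activates some $u^p$, and the optimal value is the largest activated $K^p$.

The first family of constraints in (I2) says that $y$ activates no $w^q$. The second says that the index $j$ with $x_j=1$ is at least every activated $p$. The best choice of $x$ thus also gives the largest activated $K^p$. ∎

At an intermediate Benders iteration only some cuts are listed, and we do not claim that $H=M$ makes the two programs agree. There BHD's observation applies: if $y$ does not activate $u$, then $ub(y)\to-\infty$ as $H\to\infty$. Suppose at least one extreme point is listed and $H$ is large. The programs then admit the same $y$, agree on those that activate a listed extreme point, and give smaller values to all other admitted $y$. So every $y$ optimal for the partial (I) is optimal for the partial (I2).

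## 4. Comparison with the Printed Stopping Rule

Our (MIP) differs from the program displayed in BHD in three ways. One is typographical: their display omits $\sum_a y_k(i,a)=1$ at stage 0, although their text requires it. The other two concern $\Lambda$ and $H$. Both examples below have $n=2$, $N=1$, $\alpha=0.8$ and $\bar r=a_0=1$, so $M=5$. There are two first actions, $\bar a$ and $a'$.

**Example 1 (the salvage set).** BHD print

$$\Lambda_0=\{x\ge0:\|x\|\le M,\ x_n=0\}.$$

This is one facet of our cube, and it presumes that state $n$ has the lowest value. Let $\bar a$ lead to state 1 and $a'$ to state 2, with both states absorbing thereafter. Let all rewards at stages 0 and 1 be zero. At $L=(s,0)\in\Lambda_0$, action $\bar a$ leads by $0.64s$, so the program over $\Lambda_0$ has $z=0$. But if state 2 pays 1 and state 1 pays 0 from stage 2 onward, $a'$ is the unique optimal action. Thus $N=1$ is not a forecast horizon.

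Our proof still covers $\Lambda_0$ whenever the premise of BHD's argument holds. For $H\ge M$, the proof of (3) applies unchanged to $\Lambda_0$, giving the first assertions of (a) and (b). Their premise is that $v_{N+1}^T(\cdot,\mathbf O)$ converges, after constants are subtracted, to some $L^*\in\Lambda_0$. The equality in (4) then gives

$$\ell_T(\mathbf O)\to\ell_N(L^*)\le\max\{0,-z\}.$$

Suppose also that $z\ge0$ and, as they assume, that the best first action at $L^*$ is unique. That action is $\bar a$, and by continuity it is optimal for all large $T$.

**Example 2 (the constant $H$).** BHD intend $H$ to bound every value function. If $v_{N+1}=L$ is counted, this requires $H\ge M$. Their stated threshold is $H>\sum_{k=0}^N\alpha^k\bar R$, where $\bar R$ bounds the rewards, and it leaves out the salvage value.

Let $\bar a$ pay 1 and lead to state 2. Let $a'$ pay 0 and lead to each state with probability $1/2$. At stage 1, rewards are zero, state 2 is absorbing, and in state 1 one may stay or move to state 2. With $\bar R=1$, the choice $H=2.5$ exceeds the stated threshold of $1.8$.

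Put $\delta=v_1(1)-v_1(2)$. The objective is $1-0.4\delta$, and the constraint for moving forces $\delta\le2.5$. So $z=0$, attained at $L=(3.125,0)$, with either salvage set. Now let the states be absorbing from stage 2 onward and pay 1 and 0, respectively. The true salvage vector is $(5,0)$, which gives $\delta=4$, and $a'$ is better than $\bar a$ by $0.6$.

Finally, BHD's numerical examples report positive values of $z$. These can arise if the two inequalities for $(0,\bar\imath,\bar a)$ are dropped, so that $v_0(\bar\imath)$ is the value of the best competing action. The objective is then $-\ell_N(L)$ when $\ell_N(L)>0$, and is nonnegative otherwise. Equation (3), and with it Theorems 1 and 2, holds for that version too.

## 5. Conclusions and Further Work

When $\alpha a_0<1$, the bound $\bar r+\alpha a_0M=M$ yields the forecast horizon test, the loss bound and the reformulation of the complete master problem. With $\Lambda=[0,M]^n$ and $H\ge M$, the test is exact when the future is known only through (1). Certifying a candidate action any sooner requires more information about the future. Monotone deterioration in replacement models is one natural source of such information to study.
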